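# On the Convexification of the Inner Product over Spectral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex hull of the triples $(X,Y,\langle X,Y\rangle)$ when $X$ and $Y$ range over a spectral box, which is the matrix analogue of the McCormick envelope. For real $m\times n$ matrices ($m\ge n$) with singular values at most one, the natural semidefinite description is exact if and only if $m\ge 2n$. If $m<2n$ and $n\ge31$, the hull has no semidefinite lift of any size. For real symmetric $n\times n$ matrices with eigenvalues in $[0,1]$, there is no lift once $n\ge231$, and exact membership is NP-hard when $n$ is part of the input. In both negative cases, every compact convex semialgebraic set is a projection of a section of the hull for all large $n$.

## 1. Spectral Sets and Their Bilinear Hull

- Let $\lambda:\mathbb E\to\mathcal K$ be the spectral map of a finite-dimensional Fan–Theobald–von Neumann system [Gow19]. This means that $\mathcal K$ is a closed convex cone and

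  (P1) $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ for all $x,y\in\mathbb E$;

  (P2) given $y\in\mathbb E$ and $\mu\in\mathcal K$, equality holds for some $x$ with $\lambda(x)=\mu$.

- For compact spectral sets $\mathcal S_i=\lambda^{-1}(\mathcal C_i)$, define the *bilinear hull*
$$\mathcal H(\mathcal S_1,\mathcal S_2):=\operatorname{conv}\{(x,y,\langle x,y\rangle):x\in\mathcal S_1,\ y\in\mathcal S_2\}.$$
Its lower and upper boundaries are the convex and concave envelopes of the inner product. By bilinearity, it depends only on $\operatorname{conv}\mathcal S_1$ and $\operatorname{conv}\mathcal S_2$.

- We focus on the box $\mathcal C_1=\mathcal C_2=[0,1]^n$. The hull is written $\mathcal H_{m,n}$ for the singular-value map on $\mathbb R^{m\times n}$, and $\mathcal H_n$ for the eigenvalue map on $\mathbb S^n$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_*$ is the nuclear norm. A *contraction* has $\sigma_1\le1$, and a *projector* is a symmetric idempotent. A set has a *semidefinite lift* if it is an affine image of the solution set of a linear matrix inequality.

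## 2. Motivation

$$\boxed{\operatorname{conv}\mathcal S_1\text{ and }\operatorname{conv}\mathcal S_2\text{ are known}\quad\Rightarrow\quad\mathcal H(\mathcal S_1,\mathcal S_2)=\ ?}$$

- Zhao [Zha24] proved the projection-based formula
$$\operatorname{conv}\lambda^{-1}(\mathcal C)=\{x:\exists\,\mu\in\operatorname{conv}(\mathcal C\cap\mathcal K)\ \text{ s.t. }\ \lambda(x)-\mu\in\mathcal K^\circ\}.$$
It reflects the fact that (P1) and (P2) reduce the maximization of a linear function to a problem on $\mathcal K$.
- The same axioms reduce the maximization of $\langle x,y\rangle$ over $\mathcal S_1\times\mathcal S_2$ to a problem on $\mathcal K\times\mathcal K$. So the inner product is the first nonlinear term that one would hope to add to the formula.
- A description of $\mathcal H$ would give the tightest convex relaxation of this term, for instance in a bounded semidefinite complementarity constraint $\langle X,Y\rangle=0$.

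## 3. Existing Results

- **Without the bilinear term.** For the eigenvalue map, a semidefinite lift of $\operatorname{conv}(\mathcal C\cap\mathcal K)$ yields one of $\operatorname{conv}\lambda^{-1}(\mathcal C)$ [SS20]; see also [KTR22].
- **Vectors.** Over boxes, the envelopes of $x^\top y$ are sums of McCormick envelopes [McC76; AF83]. The convex hull of one quadratic equation over any polytope is second-order cone representable [SD20].
- **Matrices.** Huber, Koenig and Tomamichel [HKT18] apply the vector envelopes in coordinates to semidefinite bilinear programs. Semidefinite relaxations of quadratic matrix programs are exact when one matrix dimension is at least the number of constraints [Bec07].
- **Sets without lifts.** Scheiderer [Sch18] found the first convex semialgebraic examples. Fawzi [Faw21] added the separable states, whose definition records *all* products of entries of $X$ and $Y$. With arbitrary linear side constraints, one inner product easily encodes a rank-one condition. Our hulls have one bilinear term and no side constraints.

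We use the following two results.

**(R1)** The cone of copositive $5\times5$ matrices has no semidefinite lift [BKT22].

**(R2)** Having a semidefinite lift is preserved under affine images, affine sections, finite intersections and passage to the dual cone [NP23].

## 4. Main Contribution

| Spectral map | Size | Bilinear hull of the box |
|---|---|---|
| absolute value (known) | any | McCormick polytope |
| singular values | $m\ge2n$ | explicit semidefinite lift |
| singular values | $n\le m<2n$, $n\ge31$ | no semidefinite lift |
| eigenvalues | $n\ge231$ | no semidefinite lift |

- Exactness for $m\ge2n$ follows from a standard Gram-matrix argument. The new point is that removing a single row destroys it completely. For example, the cut polytope of $K_n$ is a face of $\mathcal H_{2n-1,n}$.
- For eigenvalues, the obstruction already lies in the convex hull of the complementarity set.
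- The constants $31$ and $231$ are not optimized. We prove NP-hardness only in the eigenvalue case.

Call $\mathcal A$ a *section* of a convex set $\mathcal B$ if it is affinely isomorphic to the intersection of $\mathcal B$ with an affine subspace. This relation is transitive, and every face is a section. Two elementary facts are used repeatedly.

**(F1)** If an affine function $\ell$ is nonnegative on $\mathcal G$, then $\operatorname{conv}\{g\in\mathcal G:\ell(g)=0\}$ is a face of $\operatorname{conv}\mathcal G$. A face of a face is a face.

**(F2)** Suppose affine maps $\iota:\mathcal A\to\mathcal B$ and $\pi:\mathcal B\to\mathcal A$ satisfy $\pi\circ\iota=\mathrm{id}$. Then for $q\in\operatorname{aff}\mathcal A$, we have $\iota(q)\in\mathcal B$ if and only if $q\in\mathcal A$. So $\mathcal A$ is a section of $\mathcal B$.

## 5. First Main Result

For positive integers $d_1,\dots,d_s$, define the second-moment body of a product of spheres:
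$$\mathcal Q(d_1,\dots,d_s):=\operatorname{conv}\{(u,uu^\top):u=(u_1,\dots,u_s),\ u_i\in\mathbb R^{d_i},\ \|u_i\|=1\}.$$

**Theorem 1 (Singular-Value Box).** *Let $m\ge n$.*

*(i) The identity*
$$\mathcal H_{m,n}=\left\{(X,Y,\operatorname{tr}W):\begin{bmatrix}I_m&X&Y\\X^\top&I_n&W\\Y^\top&W^\top&I_n\end{bmatrix}\succeq0\right\}\tag{1}$$
*holds if and only if $m\ge2n$. In that case the two envelopes are*
$$\langle X,Y\rangle\pm\big\|(I-X^\top X)^{1/2}(I-Y^\top Y)^{1/2}\big\|_*.\tag{2}$$

*(ii) Let $p=d_1+\dots+d_s$. Then $\mathcal Q(d_1,\dots,d_s)$ is affinely isomorphic to a face of $\mathcal H_{2p+1,\,p+1}$. It is a section of $\mathcal H_{m,n}$ whenever $m<2n$ and $2m-n\ge3p+1$.*

Taking every $d_i=1$ gives the cut polytope of $K_{p+1}$.

## 6. Corollary

**Corollary 1 (Below the Threshold).** *Let $n\le m<2n$.*

*(i) If $2m-n\ge31$, and in particular if $n\ge31$, then $\mathcal H_{m,n}$ has no semidefinite lift. Neither does the epigraph of the convex envelope or the hypograph of the concave envelope.*

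*(ii) Every nonempty compact convex semialgebraic set $\mathcal Z$ is an affine image of a section of $\mathcal H_{m,n}$, provided $n\ge n_0(\mathcal Z)$.*

We need a standard encoding.

**Lemma 1 (Encoding by Quadrics).** *Every nonempty compact semialgebraic set $\mathcal Z$ is a linear image of*
$$\{uu^\top:u\in\mathbb R^d,\ \|u\|=1,\ u^\top C_ku=0\ \ (1\le k\le s)\}$$
*for some $d$, $s$ and $C_k\in\mathbb S^d$.*

*Proof.* A closed semialgebraic set is a finite union $\bigcup_a\{x:f_{ab}(x)\ge0\ \forall b\}$ with polynomials $f_{ab}$ [BCR98, Theorem 2.7.2]. Hence $\mathcal Z$ is the projection of the compact set
$$\Big\{(x,t):\prod_a\sum_b\big(f_{ab}(x)-t_b^2\big)^2=0\Big\}.$$
Add monomials as coordinates so that all equations have degree at most two. Add one more coordinate so that the solutions $v$ lie on a sphere $\|v\|^2=R^2$. Homogenize all equations, including this one, to degree two. The unit solutions are exactly $u=\pm(1,v)/\sqrt{1+R^2}$, and $v$ is linear in $uu^\top$. □

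*Proof of Corollary 1.* (i) By Theorem 1, $\mathcal Q(2,2,2,2,2)$ is a section of $\mathcal H_{m,n}$. Let $\xi_i$ be one plus the first coordinate of $u_i$. Then $\xi$ ranges over $[0,2]^5$, and $\xi\xi^\top$ is affine in $(u,uu^\top)$. The dual cone of $\operatorname{conv}\{\xi\xi^\top\}$ is the copositive cone, so (R1) and (R2) exclude a lift.

The map $(X,Y,z)\mapsto(X,-Y,-z)$ exchanges the epigraph and the hypograph, and their intersection is $\mathcal H_{m,n}$. So neither has a lift.

(ii) Scale the matrices of Lemma 1 so that $I+C_k\succ0$. In $\mathcal Q(d,\dots,d)$, with blocks $u_0,\dots,u_s$, apply (F1) to
$$\sum_{k=1}^s\|u_k-(I+C_k)^{1/2}u_0\|^2.$$
The vectors $u_0$ on this face are exactly the unit solutions of $u_0^\top C_ku_0=0$ for all $k$. So the face maps onto $\mathcal Z$, and Theorem 1(ii) applies. □

## 7. Proof of Theorem 1

**Lemma 2 (Padding).** *Let $p\ge0$, $m<2n$ and $2m-n\ge3p+1$. There are contractions $E,E'$, possibly empty, such that*
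$$(X,Y,z)\in\mathcal H_{2p+1,p+1}\iff(X\oplus E,\ Y\oplus E',\ z+\langle E,E'\rangle)\in\mathcal H_{m,n}.$$

*Proof.* First let $X,Y$ have any common size, and let $(E,E')$ be one of
$$(1,1),\qquad(e_1,e_2),\qquad(e_1^\top,e_2^\top),\qquad e_1,e_2\in\mathbb R^2.$$
The forward implication is clear. Conversely, write the padded triple as a convex combination, with positive weights, of triples $(X_j,Y_j,\langle X_j,Y_j\rangle)$ of contractions.

Each $X_j$ has entry $1$ where $E$ does, so the rest of that row and column vanishes. The same holds for $Y_j$ and $E'$. Every added row and column contains one of these two unit entries. Therefore $\langle X_j,Y_j\rangle$ equals $\langle E,E'\rangle$ plus the inner product of the upper left blocks. These blocks are contractions, which proves the converse.

The three paddings increase the size by $(1,1)$, $(2,1)$ and $(1,2)$. The nonnegative integers $2n-m-1$ and $2m-n-3p-1$ are congruent modulo $3$. Write them as $b+3c$ and $b+3a$ with integers $a,b,c\ge0$. Then
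$$(m,n)=(2p+1,p+1)+a(2,1)+b(1,1)+c(1,2).\qquad\square$$

The next lemma gives one inequality whose equality case fixes $s$ norms at once. Let $D:=\bigoplus_{i=1}^s iI_{d_i}$. For $0<\varepsilon<1/s$, put
$$\rho(t):=1-\sum_{i=1}^s\frac{\varepsilon}{i+t},\qquad g_i:=\frac1{2\pi}\int_0^\infty\frac{dt}{\sqrt t\,(i+t)\rho(t)},$$
$$\varphi:=\operatorname{tr}D^{1/2}+\frac1{2\pi}\int_0^\infty\frac{\log\rho(t)}{\sqrt t}\,dt.$$
Note that $g_i\to1/(2\sqrt i)$ as $\varepsilon\to0$.

**Lemma 3 (Square Root of a Rank-One Update).** *Let $w=(w_1,\dots,w_s)\in\mathbb R^p$ satisfy $ww^\top\preceq D$. Then*
$$\operatorname{tr}(D-ww^\top)^{1/2}\le\varphi-\sum_ig_i(\|w_i\|^2-\varepsilon),$$
*with equality if and only if $\|w_i\|^2=\varepsilon$ for all $i$. In that case, the $(i,j)$ block of $D^{1/2}-(D-ww^\top)^{1/2}$ is $c_{ij}w_iw_j^\top$, where $c_{ij}>0$ does not depend on $w$.*

*Proof.* For $t>0$, let
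$$r(t):=\frac{\det(D-ww^\top+tI)}{\det(D+tI)}=1-\sum_i\frac{\|w_i\|^2}{i+t}>0.$$
The identity $\sqrt x=\frac1{2\pi}\int_0^\infty\log(1+x/t)\,t^{-1/2}dt$ gives
$$\operatorname{tr}(D-ww^\top)^{1/2}=\operatorname{tr}D^{1/2}+\frac1{2\pi}\int_0^\infty\frac{\log r(t)}{\sqrt t}\,dt.$$
Now use $\log r\le\log\rho+(r-\rho)/\rho$. Equality holds exactly when $r\equiv\rho$. As the functions $1/(i+t)$ are linearly independent, this means $\|w_i\|^2=\varepsilon$ for all $i$.

For the last claim, combine $M^{1/2}=\frac1\pi\int_0^\infty\big(I-t(M+tI)^{-1}\big)t^{-1/2}dt$ with the Sherman–Morrison formula. This gives
$$c_{ij}=\frac1\pi\int_0^\infty\frac{\sqrt t\,dt}{(i+t)(j+t)\rho(t)}.\qquad\square$$

### Part (i)

Let $V=[X\ Y]$ and $\Gamma=\begin{bmatrix}I&W\\W^\top&I\end{bmatrix}$. The matrix inequality in (1) says $\Gamma\succeq V^\top V$. Equivalently, $X$ and $Y$ are contractions and
$$W=X^\top Y+(I-X^\top X)^{1/2}R\,(I-Y^\top Y)^{1/2}$$
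for some contraction $R$. So the right side of (1) is the convex region between the two functions (2), and it contains $\mathcal H_{m,n}$.

Let $m\ge2n$ and $\Gamma\succeq V^\top V$. Then $V=T\Gamma^{1/2}$ for an $m\times2n$ contraction $T$. This $T$ is a convex combination of matrices $T_j$ with orthonormal columns. Each $[X_j\ Y_j]:=T_j\Gamma^{1/2}$ has Gram matrix $\Gamma$. Hence $X_j,Y_j$ are contractions with $\langle X_j,Y_j\rangle=\operatorname{tr}W$, which proves (1).

Let $m<2n$. The point $(x,y,z)=(0,\frac35,\frac45)$ violates the McCormick inequality $z\le1+x-y$, so it is not in $\mathcal H_{1,1}$. Pad it by Lemma 2 with $p=0$. The resulting point lies outside $\mathcal H_{m,n}$. It lies between the functions (2), because the scalar block alone contributes $\frac45$ to the nuclear norm.

### Part (ii)

By Lemma 2, it suffices to treat $(m,n)=(2p+1,p+1)$. Put
$$G:=\bigoplus_ig_iI_{d_i},\qquad A:=G^{-1/2},\qquad\eta:=\varepsilon\sum_ig_i,\qquad h:=\lambda_{\min}(GD).$$
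As $\varepsilon\to0$, we have $\eta\to0$ and $h\to\frac12$. Fix $\varepsilon$ so small that all $g_i\le1$ and
$$\kappa:=\frac1{2\sqrt s}-\frac{4\eta}h>0.$$
In particular $\eta<h/4$. Let $M:=GD\oplus\eta\in\mathbb S^n$ and $N:=(I+M)^{-1/2}$.

**Step 1: fixing $X-Y$.** The hull $\mathcal H_{m,n}$ is generated by pairs with $X^\top X=Y^\top Y=I$. Let $L=\begin{bmatrix}N\\0\end{bmatrix}\in\mathbb R^{m\times n}$. On these pairs, $\|X-Y-2L\|^2$ is an affine function of $(X,Y,\langle X,Y\rangle)$. By (F1), the pairs with $X-Y=2L$ generate a face. Write them as
$$X=\begin{bmatrix}\Omega+I\\Z\end{bmatrix}N,\qquad Y=\begin{bmatrix}\Omega-I\\Z\end{bmatrix}N,\qquad\Omega\in\mathbb R^{n\times n},\ Z\in\mathbb R^{p\times n}.$$
The conditions $X^\top X=Y^\top Y=I$ are equivalent to $\Omega^\top=-\Omega$ and $\Omega^\top\Omega+Z^\top Z=M$. On this face, $\langle X,Y\rangle=n-2\|N\|^2$ is constant.

Split $\Omega=\begin{bmatrix}\Omega_0&\omega\\-\omega^\top&0\end{bmatrix}$ and $Z=[Z_0\ \ \zeta]$, with $\Omega_0,Z_0\in\mathbb R^{p\times p}$. The quadratic condition becomes
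$$\Omega_0^\top\Omega_0+\omega\omega^\top+Z_0^\top Z_0=GD,\qquad\Omega_0^\top\omega+Z_0^\top\zeta=0,\qquad\|\omega\|^2+\|\zeta\|^2=\eta.\tag{3}$$

**Step 2: the effect of the missing row.** We claim that (3) implies
$$\|\zeta\|^2\le\frac{4\eta}h\|\Omega_0\|^2.\tag{4}$$
If $\|\Omega_0\|^2\ge h/4$, this follows from $\|\zeta\|^2\le\eta$. Otherwise the first equation gives $Z_0^\top Z_0\succeq\frac h2I$. Since $Z_0$ is *square*, also $Z_0Z_0^\top\succeq\frac h2I$. Hence
$$\tfrac h2\|\zeta\|^2\le\|Z_0^\top\zeta\|^2=\|\Omega_0^\top\omega\|^2\le\eta\|\Omega_0\|^2,$$
which proves (4). This is the step that fails when $m=2n$.

**Step 3: a second face.** Let $w:=A\omega$, so that $\|\omega\|^2=\sum_ig_i\|w_i\|^2$. By (3),
$$(Z_0A)^\top(Z_0A)=D-ww^\top-(\Omega_0A)^\top(\Omega_0A).$$
In particular $0\preceq D-ww^\top\preceq sI$. For $0\le b\le a\le s$ we have $\sqrt a-\sqrt b\ge(a-b)/(2\sqrt s)$. Also $\|\Omega_0A\|\ge\|\Omega_0\|$. Monotonicity of eigenvalues, Lemma 3 and (4) now give, in turn,
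$$\begin{aligned}\operatorname{tr}(Z_0A)\le\|Z_0A\|_*&\le\operatorname{tr}(D-ww^\top)^{1/2}-\frac{\|\Omega_0\|^2}{2\sqrt s}\\&\le\varphi+\|\zeta\|^2-\frac{\|\Omega_0\|^2}{2\sqrt s}\\&\le\varphi-\kappa\|\Omega_0\|^2.\end{aligned}$$
So the linear function $\operatorname{tr}(Z_0A)$ is at most $\varphi$ on the first face. A square matrix has trace equal to its nuclear norm only if it is symmetric positive semidefinite. Thus $\operatorname{tr}(Z_0A)=\varphi$ forces
$$\Omega_0=0,\qquad\zeta=0,\qquad\|w_i\|^2=\varepsilon\ \ \forall i,\qquad Z_0A=(D-ww^\top)^{1/2}.\tag{5}$$
Conversely, every $w$ with $\|w_i\|^2=\varepsilon$ for all $i$ defines, through (5), a solution of (3) that attains $\varphi$.

**Step 4: identifying the face.** In (5), $\omega=A^{-1}w$. By Lemma 3, $Z_0$ is an injective affine function of $ww^\top$. So $(X,Y,\langle X,Y\rangle)$ is an injective affine function of $(w,ww^\top)$. Setting $u=w/\sqrt\varepsilon$ identifies the face with $\mathcal Q(d_1,\dots,d_s)$. □

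## 8. The Second Main Result

The hull $\mathcal H_n$ is generated by pairs of projectors. Its face $z=0$ is
$$\mathcal H_n^0=\operatorname{conv}\{(X,Y,0):X,Y\in\mathbb S^n\text{ projectors},\ XY=0\}.$$
This is also the convex hull of the complementarity set $\{0\preceq X,Y\preceq I,\ \langle X,Y\rangle=0\}$. In the language of [OGWA17], it consists of the three-outcome measurements $(X,Y,I-X-Y)$ that are mixtures of real projective measurements.

**Theorem 2 (Eigenvalue Box).** *Let $C_1,\dots,C_s\in\mathbb R^{d\times d}$ and $n\ge3d(s+2)$. Then*
$$\mathcal I:=\operatorname{conv}\{P\in\mathbb S^d:P^2=P,\ PC_kP=0\ \ \forall k\}$$
*is a section of $\mathcal H_n^0$.*

The proof uses the classical link between Riccati equations and invariant subspaces [Wil71]. Encoding equations by configurations of subspaces is in the spirit of [Rei13].

For $F\in\mathbb R^{r\times r}$, let $\mathcal L(F)$ be the set of projectors onto $F$-invariant subspaces.

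**Lemma 4 (Invariant Subspaces).** *If $n\ge3r$, then $\operatorname{conv}\mathcal L(F)$ is a section of $\mathcal H_n^0$.*

*Proof.* Adding a multiple of $I$ to $F$, assume $F+F^\top\succ I$. For symmetric $P$,
$$P\in\mathcal L(F)\iff(I-P)FP+PF^\top(I-P)=0.\tag{6}$$
The forward direction is clear. Conversely, evaluating the equation on an eigenvector $x$ of $P$ with eigenvalue $t$ gives $t(1-t)\,x^\top(F+F^\top)x=0$. So $P$ is a projector. Multiplying on the left by $I-P$ then gives $(I-P)FP=0$.

Choose $S$ with $S^\top S=F+F^\top-I$, and put $R:=S(S^\top S)^{-1}F^\top$, so that $R^\top S=F$. Choose $0<\varepsilon<\frac12$ and $B$ with
$$B^\top B=\tfrac14I-\varepsilon^2R^\top R\succ0.$$
The matrices $S$ and $B$ are injective and may be rectangular. Choose their sizes so that the following matrices have $n$ rows:
$$E=\begin{bmatrix}I\\0\\0\end{bmatrix},\qquad J=\begin{bmatrix}I\\S\\0\end{bmatrix},\qquad K_\pm=\begin{bmatrix}\frac12I\\\mp\varepsilon R\\\pm B\end{bmatrix}.$$
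Then $K_++K_-=E$, and $[K_+\ K_-\ J]$ has independent columns. Put $V_\pm(P):=K_\pm\pm\varepsilon JP$. For symmetric $P$,
$$\begin{aligned}V_+^\top V_-&=\tfrac14I-\varepsilon^2P^2-\varepsilon^2(SP-R)^\top(SP-R)-B^\top B\\&=\varepsilon^2\big[(I-P)FP+PF^\top(I-P)\big].\end{aligned}\tag{7}$$

Let $\mathcal F$ be the face of $\mathcal H_n^0$ generated by the projector pairs with
$$\operatorname{ran}X\subseteq\operatorname{ran}[K_+\ J],\qquad\operatorname{ran}Y\subseteq\operatorname{ran}[K_-\ J],\qquad(X+Y)E=E.$$
It is a face by (F1), because $X$, $Y$ and $I-X-Y$ are positive semidefinite.

For such a pair, $XE+YE=K_++K_-$. Independence of the columns gives $XE=V_+(P)$ and $YE=V_-(P)$ for some $P$. This $P$ equals
$$\pi(X,Y,0):=\varepsilon^{-1}\big(E^\top XE-\tfrac12I\big),$$
so it is symmetric. Since $XY=0$, (6) and (7) give $P\in\mathcal L(F)$. Thus $\pi$ maps $\mathcal F$ into $\operatorname{conv}\mathcal L(F)$.

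Conversely, let $P\in\mathcal L(F)$. Then $V_+^\top V_-=0$, so $V_\pm^\top V_\pm=V_\pm^\top E=\frac12I\pm\varepsilon P$. The matrices
$$X=V_+\big(\tfrac12I+\varepsilon P\big)^{-1}V_+^\top,\qquad Y=V_-\big(\tfrac12I-\varepsilon P\big)^{-1}V_-^\top\tag{8}$$
are therefore projectors with $XY=0$, $XE=V_+$ and $YE=V_-$. Hence $(X,Y,0)\in\mathcal F$ and $\pi(X,Y,0)=P$.

After expansion, every term of (8) is a scalar function of $P$ between two constant matrices. For a projector, $f(P)=f(0)I+(f(1)-f(0))P$. So (8) extends to an affine map $\iota$, and (F2) applies. □

**Lemma 5 (Orthogonal Families).** *Let $\mathbb R^r=\bigoplus_i\mathcal E_i$ be a direct sum, not necessarily orthogonal, with associated idempotents $\Pi_i$. Let $F=\sum_ii\,\Pi_i$, and let $P_{\mathcal U}$ denote the projector onto $\mathcal U$. Then*
$$\operatorname{conv}\{(P_{\mathcal U_i})_i:\ \mathcal U_i\subseteq\mathcal E_i\text{ are pairwise orthogonal subspaces}\}$$
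*is mapped isomorphically onto a face of $\operatorname{conv}\mathcal L(F)$ by summation.*

*Proof.* The $F$-invariant subspaces are the sums $\mathcal U=\bigoplus_i\mathcal U_i$ with $\mathcal U_i\subseteq\mathcal E_i$. For $P=P_{\mathcal U}$, the matrix $N_i:=\Pi_iP$ is idempotent. Its range is $\mathcal U_i$ and its kernel is $\mathcal U^\perp+\sum_{j\ne i}\mathcal U_j$. Therefore
$$\operatorname{tr}\big((\Pi_i^\top\Pi_i-\Pi_i)P\big)=\|N_i\|^2-\operatorname{tr}N_i^2=\tfrac12\|N_i-N_i^\top\|^2\ge0.$$
These linear functions of $P$ all vanish exactly when the $\mathcal U_i$ are pairwise orthogonal. In that case $P=\sum_iP_{\mathcal U_i}$ and $P_{\mathcal U_i}=\Pi_iP$. Apply (F1). □

*Proof of Theorem 2.* Let $r=d(s+2)$. Choose $T_0,\dots,T_{s+1}\in\mathbb R^{r\times d}$ with orthonormal columns such that
$$T_{s+1}^\top T_i=\tau I\quad(0\le i\le s),\qquad T_0^\top T_k=\tau C_k\quad(1\le k\le s),$$
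and all other pairs have orthogonal ranges. For small $\tau>0$, the prescribed Gram matrix is positive definite. So the $T_i$ exist, and their ranges $\mathcal E_i$ form a direct sum.

Apply Lemma 5 and write $\mathcal U_i=T_i\mathcal V_i$. Orthogonality gives $\mathcal V_i\perp\mathcal V_{s+1}$, and hence
$$\operatorname{tr}P_{\mathcal U_i}+\operatorname{tr}P_{\mathcal U_{s+1}}\le d\qquad(0\le i\le s).$$
Pass to the face where all these inequalities are tight. There $\mathcal V_0=\dots=\mathcal V_s=\mathcal V_{s+1}^\perp$. If $P$ is the projector onto this common subspace, the remaining orthogonality conditions are exactly $PC_kP=0$. The tuple $(P_{\mathcal U_i})_i$ is an injective affine function of $P$, so this face is isomorphic to $\mathcal I$. Lemma 4 finishes the proof. □

## 9. An Example

Complicated faces also occur for spectral sets other than boxes.

- Let $n\ge2$ and $\beta=(n,\dots,1)$. In $\mathbb S^n$, take $\mathcal S_1=\lambda^{-1}(1,0,\dots,0)$ and $\mathcal S_2=\lambda^{-1}(\beta)$. Put $b_i=\beta_i-1/n$ and $B=\operatorname{Diag}(b)$.
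- Norms are constant on both sets, so $\|Y-X-B\|^2$ is affine in $(X,Y,\langle X,Y\rangle)$. By (F1), the pairs $X=uu^\top$, $Y=B+uu^\top$ in $\mathcal S_1\times\mathcal S_2$ generate a face.
- Comparing characteristic polynomials, as in [Gol73], shows that $\lambda(B+uu^\top)=\beta$ if and only if
$$u_i^2=-\frac{\prod_j(b_i-\beta_j)}{\prod_{j\ne i}(b_i-b_j)}\qquad\forall i.$$
These numbers are positive by interlacing and sum to one by comparing traces. Only the signs of the $u_i$ remain free, so the face is isomorphic to the cut polytope of $K_n$.

## 10. Corollary

**Corollary 2 (Semidefinite Complementarity).**

*(i) For $n\ge231$, neither $\mathcal H_n^0$ nor $\mathcal H_n$ has a semidefinite lift. Neither does the epigraph of the convex envelope or the hypograph of the concave envelope.*

*(ii) Every nonempty compact convex semialgebraic set is an affine image of a section of $\mathcal H_n^0$ for all large $n$.*

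*(iii) Given $n$ and rational $X,Y\in\mathbb S^n$, it is NP-hard to decide whether $(X,Y,0)\in\mathcal H_n$.*

*Proof.* (i) Apply Theorem 2 with $d=11$, coordinates $(t,x,v)\in\mathbb R\times\mathbb R^5\times\mathbb R^5$, and the five quadratic forms $x_i^2+v_i^2-t^2$. The linear map $\Lambda(t,x,v)=(t+x_i)_i$ sends their common zero set onto $\mathbb R^5_+\cup(-\mathbb R^5_+)$.

Each generator of $\mathcal I$ is a sum of matrices $uu^\top$ with $u$ a common zero, and each unit common zero gives a generator. So the dual cone of $\Lambda\mathcal I\Lambda^\top$ is the copositive cone. Now use (R1) and (R2). For the envelopes, argue as in Corollary 1 with the symmetry $(X,Y,z)\mapsto(X,I-Y,\operatorname{tr}X-z)$.

(ii) Apply Theorem 2 to the matrices of Lemma 1 together with a basis of the skew-symmetric matrices. The latter impose exactly $\operatorname{rank}P\le1$. Then take the face $\operatorname{tr}P=1$.

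(iii) Testing whether a rational point lies in the stable set polytope of a given graph is NP-hard, since it computes the fractional chromatic number [GLS81].

Given a graph, take orthonormal vectors $e_i$ for its vertices and $f_a$ for its edges. Put $v_i:=e_i+\sum_{a\ni i}f_a$. For $i\ne j$, we have $v_i\perp v_j$ exactly when $i$ and $j$ are nonadjacent. Apply Lemma 5 with $\mathcal E_i=\mathbb Rv_i$ and $\mathcal E_0=\operatorname{span}\{f_a\}$, and pass to the face $\mathcal U_0=0$. This face is the image of the stable set polytope under the injective linear map
$$P(x)=\sum_ix_i\,\frac{v_iv_i^\top}{\|v_i\|^2}.$$
The polytope is full-dimensional. By (F2) and Lemma 4, $x$ belongs to it if and only if $\iota(P(x))\in\mathcal H_n$.

It remains to make $\iota$ rational. Here $F$ is rational. A rational positive definite matrix can be written as $S^\top S$, with $S$ rational and rectangular, in polynomial time. To do so, compute its $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and use the binary expansion of $ab$ to express it as a sum of $O(1+\log ab)$ squares.

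Use such factors for $S$ and $B$ in Lemma 4, with a rational $\varepsilon$ of polynomial bit length. Then $n$ and $\iota(P(x))$ have polynomial size and are computable in polynomial time. □

## References

[AF83] F. A. Al-Khayyal and J. E. Falk. "Jointly Constrained Biconvex Programming". In: *Math. Oper. Res.* 8 (1983).

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[Bec07] A. Beck. "Quadratic Matrix Programming". In: *SIAM J. Optim.* 17 (2007).

[BKT22] M. Bodirsky, M. Kummer, and A. Thom. *Spectrahedral Shadows and Completely Positive Maps on Real Closed Fields*. arXiv:2206.06312. 2022.

[Faw21] H. Fawzi. "The Set of Separable States Has No Finite Semidefinite Representation Except in Dimension 3×2". In: *Comm. Math. Phys.* 386 (2021).

[GLS81] M. Grötschel, L. Lovász, and A. Schrijver. "The Ellipsoid Method and Its Consequences in Combinatorial Optimization". In: *Combinatorica* 1 (1981).

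[Gol73] G. H. Golub. "Some Modified Matrix Eigenvalue Problems". In: *SIAM Rev.* 15 (1973).

[Gow19] M. S. Gowda. *Optimizing Certain Combinations of Spectral and Linear/Distance Functions over Spectral Sets*. arXiv:1902.06640. 2019.

[HKT18] S. Huber, R. Koenig, and M. Tomamichel. *Jointly Constrained Semidefinite Bilinear Programming with an Application to Dobrushin Curves*. arXiv:1808.03182. 2018.

[KTR22] J. Kim, M. Tawarmalani, and J.-P. P. Richard. "Convexification of Permutation-Invariant Sets and an Application to Sparse Principal Component Analysis". In: *Math. Oper. Res.* 47 (2022).

[McC76] G. P. McCormick. "Computability of Global Solutions to Factorable Nonconvex Programs: Part I". In: *Math. Program.* 10 (1976).

[NP23] T. Netzer and D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

[OGWA17] M. Oszmaniec, L. Guerini, P. Wittek, and A. Acín. "Simulating Positive-Operator-Valued Measures with Projective Measurements". In: *Phys. Rev. Lett.* 119 (2017).

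[Rei13] M. Reineke. "Every Projective Variety Is a Quiver Grassmannian". In: *Algebr. Represent. Theory* 16 (2013).

[Sch18] C. Scheiderer. "Spectrahedral Shadows". In: *SIAM J. Appl. Algebra Geom.* 2 (2018).

[SD20] A. Santana and S. S. Dey. "The Convex Hull of a Quadratic Constraint over a Polytope". In: *SIAM J. Optim.* 30 (2020).

[SS20] R. Sanyal and J. Saunderson. *Spectral Polyhedra*. arXiv:2001.04361. 2020.

[Wil71] J. C. Willems. "Least Squares Stationary Optimal Control and the Algebraic Riccati Equation". In: *IEEE Trans. Automat. Control* 16 (1971).

[Zha24] R. Zhao. *On the Projection-Based Convexification of Some Spectral Sets*. 26th Midwest Optimization Meeting, 2024. See also *On the Convexification of Spectral Sets Induced by Non-Invariant Sets*, arXiv:2405.14143, Theorem 3.2.
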